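# Step-Size Schedules for Universal Learning with Fully Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient training of a fully connected network with Gaussian weights cannot distinguish a data set from its rotations. We show that, once step sizes may depend on the layer and on time, symmetry is essentially its only limitation. For leaky ReLU networks on Boolean inputs, a data-independent schedule makes online SGD simulate any efficient learner that uses only inner products and relative labels. A schedule of step sizes and clipping radii makes noisy population gradient descent simulate any efficient statistical query learner that sees the inputs through a Gaussian sketch. Under the uniform distribution, the two methods learn a class whenever its closure under signed permutations is efficiently learnable from examples or from statistical queries, respectively. In particular, both learn the full parity at constant depth.

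## 1 Introduction

Stochastic gradient descent (SGD) can simulate every efficient learning algorithm, and noisy gradient descent (NGD) can simulate every efficient statistical query (SQ) algorithm [4, 5]. In these simulations, the algorithm is built into the architecture and the initial weights. A fully connected network with independent Gaussian weights leaves no room for this. Its training is also equivariant under rotations of the input [12], and Abbe and Boix-Adserà [1] turned this symmetry into computational lower bounds. They asked how far such regular networks are from universal, and whether they obey lower bounds beyond those implied by equivariance. The standard test case is the full parity $x_1\cdots x_d$, which resists training in experiments although no symmetry explains why.

We show that no further lower bound holds for all layer-wise schedules. Our networks are fully connected, with the leaky ReLU activation, i.i.d. centered Gaussian weights and constant biases. They depend only on the size and depth of the simulated learner. The learner itself is encoded in the schedule, which is fixed before the weights and the data are drawn.

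Our first result concerns one-pass SGD on the square loss. Its prediction can depend only on the inner products between the inputs, and it changes sign with the labels. We show that every efficient rule of this form is realized by some schedule, except on samples whose labels all agree (Theorem 3). The guarantee holds simultaneously for all streams of examples.

Our second result concerns NGD at inverse polynomial noise. It simulates every efficient SQ learner that sees the input through a hidden Gaussian matrix (Theorem 4). In both results, the depth exceeds by only a constant the depth needed to evaluate the learner's queries and hypothesis. Under the uniform distribution, they give conditions for learning to arbitrary accuracy that match the necessary conditions imposed by symmetry (Theorem 5).

The challenge is to program a random network without observing it. Backpropagation attaches a Gaussian number to each neuron, and steps on the biases switch neurons on and off in the order of these numbers. This lets the schedule address groups of neurons and write weights between them. Each group then behaves as one neuron of a small network of our choice.

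The schedules are artificial and the polynomials are large. We make no claim about a single constant step size. The proof also needs a small initial variance and a nonzero leak.

*Related work.* Storing examples in weights and processing them with a fixed circuit is due to Abbe and Sandon [5], and was extended to mini-batches and statistical queries in [4]. Those results use a constant step size and a designed network. For Gaussian fully connected networks, [1] characterizes weak learning by NGD on the sphere. Hardness of fixed parities is known for noisy training of two-layer networks under particular losses [3, 14], and [6] proves lower bounds for SGD on multi-index models. Layer-wise schedules are common in positive results, such as [2, 8], which treat specific targets. Prabhakar [13] merges neurons with approximately equal sums of incoming weights, with an error bound that can grow exponentially in the depth. Lemma 2 is a variant of this quotient argument that covers derivatives and avoids exponential growth for stable networks. We also use fourth-moment basis recovery [7, 9] and randomized rounding of statistical queries [10].

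## 2 Preliminaries

Inputs lie in $\{\pm1\}^d$, labels lie in $\{\pm1\}$, and $x\cdot x'$ is the dot product. For vectors indexed by the neurons of a layer, $\langle u,v\rangle$ is the *average* of $u_jv_j$, and $\|u\|^2=\langle u,u\rangle$. Operator norms refer to this norm. We write $u\otimes v$ for the map $h\mapsto\langle v,h\rangle u$, and $\mathbf 1$ for the all-ones vector.

A threshold gate outputs the sign of an integer affine form that never vanishes on its inputs. The size of a threshold circuit bounds its numbers of inputs and gates, and the magnitude of its coefficients.

*Parameters.* Fix a rational $\alpha\in(0,1)$. Constants may depend on $\alpha$. Let $Q\ge d$ be a large integer, and put

$$n=Q^{6C_0},\quad \nu=n^{-1/6},\quad \lambda=n^{-2},\quad \varepsilon=n^{-4},\quad \tau=n^{-7},\quad B=n^3 .$$

We write $\tilde O(\zeta)$ for a quantity bounded by $Q^C\zeta$, where the constant $C$ does not depend on $C_0$. The constant $C_0$ is chosen last, so $\tilde O(\nu)$ is below any fixed power of $1/Q$ that we need. We take $Q$ large enough that $\log n\le Q/2$.

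## 3 Networks and Schedules

In this section, we define the networks and the two training methods. Let $\sigma(t)=\max(t,\alpha t)$, and let $\sigma'(0)$ be any number in $[\alpha,1]$.

**Definition 1.** A *Gaussian network* with $L$ hidden layers computes

$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f(x)=W_{L+1}h_L+b_{\rm out}.$$

The widths are $n_0=d$, $n_1=k\le 2Q$ and $n_2=\dots=n_L=n$, and $L=\tilde O(1)$. Initially $W_l=\varepsilon G_l$, where all entries of the $G_l$ are independent standard Gaussians, and $b_l=\mathbf 1$. The output bias starts at $0$ for SGD and at $2$ for NGD.

**Definition 2.** A *schedule* assigns a step size $\eta\ge0$ to each time and each tensor $\theta\in\{W_l,b_l,b_{\rm out}\}$. SGD takes the next example $(x,y)$ of a stream and performs

$$\theta\leftarrow\theta-\eta\,(f(x)-y)\nabla_\theta f(x).$$

For NGD, the schedule also assigns a radius $R>0$ to each time and tensor. On a distribution $\mathcal D$, the update is

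$$\theta\leftarrow\theta-\eta\Big(\mathbb E_{\mathcal D}\,\Pi_R\big[(f(x)-y)\nabla_\theta f(x)\big]+\tau R Z\Big).$$

Here $\Pi_R$ projects onto the Euclidean ball of radius $R$, and $Z$ has fresh standard Gaussian entries.

A schedule may be random, but it is independent of the initialization, the noise and the data.

*A note on symmetry.* For an orthogonal matrix $O$, replacing $x$ by $Ox$ and $W_1$ by $W_1O^\top$ maps runs to runs and preserves their law. For SGD, so does negating the labels and the output layer, which negates $f$. Moreover, NGD is an SQ algorithm. It needs only expectations of functions bounded by $R$, and errors polynomially smaller than $\tau R$ are hidden by the noise in total variation.

## 4 Lifts of a Small Network

In this section, we group the neurons of each wide layer. We show that a network with suitable weights between the groups has nearly the value and gradient of its quotient.

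Put $g_L=G_{L+1}^\top$ and $g_l=G_{l+1}^\top g_{l+1}/\sqrt n$. Call a neuron *active* if its preactivation is positive. If the layers above $l$ are active and have their initial weights, then

$$\partial f/\partial h_l=\varepsilon^{L+1-l}n^{(L-l)/2}\,g_l. \tag{1}$$

Cut $[-Q,Q]$ into *cells* of length $Q^{-4}$. The *core* of a cell consists of its points at distance at least $Q^{-7}$ from both ends.

**Definition 3.** An initialization is *typical* if:

1. all entries of the $G_l$ and $g_l$ are at most $\log n$ in absolute value;
2. for $l\ge2$, $\|g_l\|$ is within $\nu^2$ of $1$, and the empirical distribution function of $g_l$ is uniformly within $\nu^2$ of the standard Gaussian one;
3. the entries of $g_1$ lie in the cores of $k$ distinct cells.

**Lemma 1.** *The initialization is typical with probability $1-O(Q^{-2})$.*

*Proof.* Given $g_{l+1}$, the entries of $g_l$ are independent $N(0,\|g_{l+1}\|^2)$. For $l\ge2$, apply chi-square concentration and the Dvoretzky–Kiefer–Wolfowitz inequality with deviation $n^{-0.4}$. The deviations add up to $O(Ln^{-0.4})\le\nu^2$, which gives item 2. Item 1 follows from the Gaussian tail bound. Item 3 fails with probability $O(k^2Q^{-4}+kQ^{-3})$. ∎

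We assume a typical initialization from now on, and number the first-layer neurons in increasing order of $g_1$.

A *target* is a sequence of matrices $M_2,\dots,M_L$ whose dimensions and entries are $\tilde O(1)$. The columns of $M_2$ are indexed by cells. For $h\in\mathbb R^k$, let $V_1h$ have the entry $h_j$ at the cell containing $(g_1)_j$, and zeros at empty cells. The target computes

$$a_2=M_2V_1h,\qquad a_{l+1}=M_{l+1}\sigma(a_l),\qquad F(h)=\mathbf 1^\top\sigma(a_L).$$

Each entry of $V_1h$ has the form $\langle v_i(g_1),h\rangle$, where $v_i$ is the trapezoid supported on cell $i$ and equal to $k$ on its core.

For a layer $l\ge2$, cut $[1,2]$ into equal intervals $I_i$, one for each row of $M_l$. Define

$$u_i(t)\propto|t|\,\mathbb 1[|t|\in I_i],\qquad v_i(t)\propto\text{the hat function supported on }I_i.$$

Normalize them so that $\mathbb E\,u_i(Z)=\mathbb E\,u_i(Z)v_i(Z)=1$ for a standard Gaussian $Z$. Then $u_i\ge1$ on its support. Identify these functions with the vectors $u_i(g_l)$ and $v_i(g_l)$, and put $U_la=\sum_ia_iu_i$ and $(V_lh)_i=\langle v_i,h\rangle$.

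The functions involved have total variation $\tilde O(1)$, and $u_i$ is even. Hence typicality gives

$$V_lU_l=I+\tilde O(\nu^2),\qquad \langle\mathbf 1,u_i\rangle=1+\tilde O(\nu^2),\qquad\langle g_l,u_i\rangle=\tilde O(\nu^2). \tag{2}$$

We use the rescaled variables $\bar h_l=\lambda^{L+1-l}h_l$, and likewise $\bar z_l$ and $\bar b_l$. By homogeneity, they satisfy the equations of Definition 1 with $\bar W_1=\lambda^LW_1$ and $\bar W_l=W_l/\lambda$ for $l\ge2$. Thus $f=b_{\rm out}+\Phi(\bar h_1)$, where $\Phi$ is computed by the upper layers.

**Definition 4.** The network is a *lift* of the target if the entries of $b_2,\dots,b_L$ lie in $[1/3,2]$ and, in operator norm,

$$\bar W_l=U_lM_lV_{l-1}+\tilde O(\nu)\quad(2\le l\le L),\qquad \bar W_{L+1}=\langle\mathbf 1,\cdot\rangle+\tilde O(\nu).$$

Diagonal matrices $D_2,\dots,D_L$ are *stable* if every product $M_{l'}D_{l'-1}\cdots M_{l+1}D_l$ has norm $\tilde O(1)$. A point $h$ of norm $\tilde O(1)$ is *regular* if all entries of the $a_l$ have absolute value between $1/3$ and $\tilde O(1)$, and the matrices $D_l=\operatorname{diag}\sigma'(a_l)$ are stable.

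**Lemma 2.** *In a lift, $\Phi(h)=F(h)+\tilde O(\nu)$ and $\nabla\Phi(h)=\nabla F(h)+\tilde O(\nu)$ at every regular $h$. If the identity matrices are stable, then*

$$\bar W_{L+1}\cdots\bar W_2=\mathbf 1^\top M_L\cdots M_2V_1+\tilde O(\nu).$$

*Proof.* Put $\hat a_l=M_lV_{l-1}\bar h_{l-1}$. Then $\bar z_l=U_l\hat a_l+e_l$, with $\|e_l\|=\tilde O(\nu)(1+\|\bar h_{l-1}\|)$. The $u_i$ are nonnegative with disjoint supports, so $\sigma(U_l\hat a_l)=U_l\sigma(\hat a_l)$. Since $\sigma$ is 1-Lipschitz, (2) gives

$$\hat a_{l+1}=M_{l+1}\sigma(\hat a_l)+\tilde O(\nu)\big(1+\|\hat a_l\|+\|\bar h_{l-1}\|\big). \tag{3}$$

Suppose that, up to layer $l$, every $\hat a_j$ is entrywise within $1/12$ of $a_j$ and $\|e_j\|\le1$. Then $\|\bar h_j\|\le\|U_j\|\|\hat a_j\|+1$, a bound that does not grow with $j$. Also $\sigma(\hat a_j)=D_j\hat a_j$. Therefore $\hat a_{l+1}-a_{l+1}$ is a sum of at most $L$ error terms from (3), each multiplied by a product of norm $\tilde O(1)$. It is $\tilde O(\nu)$ uniformly in $l$, as is $e_{l+1}$, so the induction continues. Applying (2) at the output gives $\Phi=F+\tilde O(\nu)$.

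A neuron in the support of $u_i$ can fail to have the sign of $(a_l)_i$ only if its entry of $e_l$ is at least $1/4$ in absolute value. This happens for a fraction $\tilde O(\nu^2)$ of the layer. Hence

$$\operatorname{diag}(\sigma'(\bar z_l))\,U_l=U_lD_l+\tilde O(\nu).$$

Let $\dot a_l$ and $\dot h_l$ be the derivatives of $\hat a_l$ and $\bar h_l$ in a fixed unit direction. We obtain

$$\dot h_l=U_lD_l\dot a_l+\tilde O(\nu)(\|\dot a_l\|+\|\dot h_{l-1}\|),$$

$$\dot a_{l+1}=M_{l+1}D_l\dot a_l+\tilde O(\nu)(\|\dot a_l\|+\|\dot h_{l-1}\|).$$

The same induction shows that $\dot a_l$ is within $\tilde O(\nu)$ of the derivative of $a_l$, which proves the gradient estimate. The last claim follows from these two recursions with all activation derivatives replaced by $1$. ∎

## 5 Steering a Gaussian Network

In this section, we construct a schedule that turns the initial network into a lift of any target. For SGD, we assume that the first label is $+1$. For NGD, we assume that all entries of the noise variables $Z$ are at most $\log n$ in absolute value. Over polynomially many steps, this fails with probability $O(Q^{-2})$.

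Throughout the construction, the entries of $b_l$ are $\tilde O(1)$ and those of $W_l$ are $\tilde O(\lambda/n_{l-1})$. These bounds follow by induction on time from the updates below. They imply, for every input,

$$\|z_l-b_l\|_\infty\le1/n,\qquad|f-b_{\rm out}|\le1/n. \tag{4}$$

*Controlling the residual.* In SGD, a first step of size $B$ on $b_{\rm out}$ sets it to $B(1+O(1/n))$. Later, a step of size $2$ replaces $b_{\rm out}$ by $-b_{\rm out}+O(1)$. We use only $\tilde O(n)$ such steps.

In NGD, use the radius $1/2$. When $|b_{\rm out}|\ge2$, the clipped gradient is $\operatorname{sign}(b_{\rm out})/2$ on every example. A step therefore moves $b_{\rm out}$ towards and past zero by a prescribed amount, up to noise $\tilde O(n^{-4})$ for amounts $O(B)$.

In both cases, the schedule can arrange $f(x)-y=\pm B(1+O(1/n))$ for all examples, with the sign of its choice.

*Moves.* Suppose that the schedule knows a factor $\kappa>0$ such that $\nabla_\theta f/\kappa$ has entries $\tilde O(1)$ on all inputs. For any real $\mu$, it can then perform a *move of size $\mu$*:

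$$\theta\leftarrow\theta+\mu\big(\mathbb E_x\nabla_\theta f/\kappa+\tilde O(1/n)\big).$$

The error is entrywise, and $\mathbb E_x$ means evaluation at the current example or averaging over $\mathcal D$. The step size is $|\mu|/(B\kappa)$, and the residual supplies the sign. In NGD we take $R=n^2B\kappa$, so that nothing is clipped and the noise is absorbed in the error. Rounding $\mu$ to relative precision $1/n$ is absorbed in the same way.

The next lemma shows that small bias moves act as translations in the coordinate $\xi=\sigma^{-1}(b_l)$. In particular, they can be undone.

**Lemma 3.** *Let $\beta$ have entries $\tilde O(1)$, and let $1/n\le\zeta\le1$. Apply moves to $b_l$ of sizes $|\mu_i|\le1/n$, with $\sum_i|\mu_i|=\tilde O(1)$ and $\tilde O(1)$ changes of sign. Suppose that at each move $\kappa^{-1}\partial f/\partial h_l=\beta+\tilde O(\zeta)$ entrywise, on all inputs. Then $\xi$ changes by $(\sum_i\mu_i)\beta+\tilde O(\zeta)$ entrywise.*

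*Proof.* Fix a neuron $j$. A move changes its bias by $\mu_i\beta'$ times a slope in $[\alpha,1]$, where $|\beta'-\beta_j|\le\zeta'$ and $\zeta'=\tilde O(\zeta)$. By (4), there is $\Delta=\tilde O(1/n)$ such that, if $|\xi_j|>\Delta$, the slope is $\sigma'((b_l)_j)$ and the bias keeps its sign. In that case $\xi_j$ changes by exactly $\mu_i\beta'$. Call the other moves exceptional. They change $\xi_j$ by $\mu_i\beta'$ times a factor in $[\alpha,1/\alpha]$.

If $|\beta_j|\le\zeta'$, the total change is $\tilde O(\zeta)$, as required. Otherwise $\xi_j$ is monotone during each run of moves of equal sign. The exceptional moves of a run all start in $[-\Delta,\Delta]$, so their total length is $\tilde O(1/n)$. Summing over the runs proves the claim. ∎

**Theorem 1.** *For every target, a schedule of $\tilde O(n)$ steps turns every typical initialization into a lift. It leaves $W_1$ unchanged, all hidden biases in $[1/3,2]$, and all neurons active on all inputs. The schedule is computable in time $n^{O(1)}$, and its step sizes and radii are at most $n^{O(L)}$.*

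*Proof.* We write $W_2,\dots,W_L$ in this order. When the turn of $W_l$ comes, layers $l,\dots,L$ and the output weights are untouched, and $b_{l-1}=\mathbf 1+\tilde O(1/n)$.

*Preparation.* In one step, move both $W_l$ and $b_{l-1}$. By (1), we can add $\lambda\nu\,g_l\otimes\mathbf 1$ to $W_l$ and $g_{l-1}/Q$ to $b_{l-1}$, up to the errors of a move. Both moves have positive size, so one sign of the residual serves for both.

*Selecting rows.* By (1), Lemma 3 applies to layer $l$ with $\beta=g_l$ and $\zeta=1/n$. For $t\in[1,2]$, we can thus bring $\sigma^{-1}(b_l)$ to $\mathbf 1\mp g_l/t$, and later return it to $\mathbf 1$. At these positions, the normalized vector $\partial f/\partial z_l$ is

$$g_l-(1-\alpha)\,g_l\,\mathbb 1[\pm g_l>t],$$

except at neurons whose entry of $g_l$ is within $\tilde O(1/n)$ of $\pm t$. These form a fraction $\tilde O(\nu^2)$ of the layer.

Take both signs and both endpoints $t$ of $I_i$. Then $u_i$ is a linear combination of the four resulting vectors, with coefficients $\tilde O(1)$. So, with $b_{l-1}$ held fixed, four weight moves add

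$$\lambda\mu\;\tilde u_i\otimes\sigma(b_{l-1}) \tag{5}$$

to $W_l$, for any chosen $\mu=\tilde O(1)$, up to entries $\tilde O(\lambda/(n\,n_{l-1}))$. The vector $\tilde u_i$ has entries $\tilde O(1)$ and equals $u_i$ outside a fraction $\tilde O(\nu^2)$ of the layer. By (2),

$$\|\tilde u_i-u_i\|=\tilde O(\nu),\qquad\langle\tilde u_i,g_l\rangle=\tilde O(\nu^2). \tag{6}$$

*Selecting columns.* We move $b_{l-1}$ only between the operations (5), when $b_l$ has returned to $\mathbf 1+\tilde O(1/n)$. Then $\partial f/\partial h_{l-1}$ is a known multiple of $W_l^\top g_l$. Entrywise,

$$\frac{n_{l-1}}{n\lambda\nu}\,W_l^\top g_l=\mathbf 1+\tilde O(\nu).$$

Indeed, the preparation contributes $\|g_l\|^2\mathbf 1$. Each of the $\tilde O(1)$ terms (5) contributes $\tilde O(\nu)$, by (6). The initial weights and the entrywise errors contribute $\tilde O(1/(n\nu))$.

Hence Lemma 3 applies to layer $l-1$ with $\beta=\mathbf 1$ and $\zeta=\nu$. For any $|t|\le Q$, we can bring $\sigma^{-1}(b_{l-1})$ to $(g_{l-1}-t)/Q$, where

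$$\sigma(b_{l-1})=\frac{\alpha^2(g_{l-1}-t)+(1-\alpha^2)(g_{l-1}-t)_+}{Q}+\tilde O(\nu). \tag{7}$$

Each hat or trapezoid $v_j$ has the form $\sum_rc_r(\cdot-t_r)_+$, with at most four terms, $c_r=\tilde O(1)$, and $\sum_rc_r=\sum_rc_rt_r=0$. The linear parts in (7) cancel in this combination. So $v_j$ is, up to $\tilde O(\nu)$, a combination of the available vectors.

*Assembly.* Expand $U_lM_lV_{l-1}=\sum_{i,j}(M_l)_{ij}\,u_i\otimes v_j$ into $\tilde O(1)$ operations (5), and perform them. Then return $b_{l-1}$ to $\mathbf 1+g_{l-1}/Q+\tilde O(\nu)$, whose entries lie in $[1/3,2]$. The errors in (6) and (7), the preparation term and the initial weights each contribute $\tilde O(\nu)$ to $\bar W_l$ in operator norm. These bounds use only (4) about the lower layers, so they are uniform in $l$.

Finally, $h_L=\mathbf 1+\tilde O(1/n)$, and one move adds $\lambda\langle h_L,\cdot\rangle$ to $W_{L+1}$. The initial output weights contribute $\tilde O(1/n)$ to $\bar W_{L+1}$. All normalizing factors are explicit powers of $n$, and the coefficients need only one-dimensional Gaussian integrals to inverse polynomial precision. ∎

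## 6 Register Programs

In this section, we choose a target that uses the first layer as a memory. A circuit in the upper layers reads the memory and decides which parts of it receive a gradient.

**Definition 5.** A *program* has $k/2\le Q$ real registers $p_i$. Each register has at most $Q$ rational thresholds $\vartheta$, with $1/Q\le|\vartheta|\le Q$. A threshold circuit of size at most $Q$ and depth $D$ maps the comparisons $\operatorname{sign}(p_i-\vartheta)$ to a value $\mathrm{val}\in\{0,\dots,5\}$, written in unary, and to selections $\mathrm{sel}_i\in\{0,1\}$. We require $\mathrm{val}=0$ at $p=0$.

Put $\gamma=Q^{-12}$. We store a register in a pair of neurons, as

$$p_i(h)=\frac{h_{2i-1}-h_{2i}}{2\gamma}.$$

Call $h\in\mathbb R^k$ *admissible* if $\|h-\mathbf 1\|_\infty\le\gamma Q^3$ and each $p_i(h)$ is at distance at least $1/(2Q)$ from its thresholds.

**Lemma 4.** *Every program has a target with $L=D+O(1)$ for which all admissible points are regular. In a neighborhood of an admissible point,*

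$$F(h)=\mathrm{val}\cdot\langle\mathbf 1,h\rangle+\sum_i\mathrm{sel}_i\,(h_{2i-1}-h_{2i}). \tag{8}$$

*Moreover, the identity matrices are stable, and $\mathbf 1^\top M_L\cdots M_2V_1=(1-1/\alpha)\langle\mathbf 1,\cdot\rangle$.*

*Proof.* A *signal* is a linear combination of the units of a layer. Let $w=V_1h$ and $c=k^{-1}\sum_iw_i=\langle\mathbf 1,h\rangle$, which is close to $1$. One unit in each layer before the last copies $c$. A signal $q$ with $|q|\le c$ is carried forward by a unit $q+2c$.

Since $|t|=(\sigma(t)+\sigma(-t))/(1-\alpha)$, four units compute

$$\operatorname{clip}(q)=\tfrac12\big(|q+c|-|q-c|\big).$$

We use this only when $|q|\le c/2$, where it equals $q$, and when $|q|\ge2c$, where it is *saturated* at $c\operatorname{sign}q$. Bits are represented by $\pm c$. A threshold gate is the clip of twice its affine form. For a bit $\chi$, put

$$\operatorname{gate}(q,\chi)=\operatorname{clip}(q+2c-2\chi)-\tfrac12\big(\operatorname{clip}(2c)-\operatorname{clip}(2\chi)\big).$$

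This is $q$ if $\chi=c$ and $|q|\le c/2$. It is $0$ if $\chi=-c$ and $|q|\le c$. The target has five stages.

1. The bit $\operatorname{clip}(8w_i-4c)$ tells whether cell $i$ is occupied. By counting, compute bits $\chi_{ij}$ saying that $i$ is the $j$-th occupied cell. Then $h_j-c=\sum_i\operatorname{gate}(w_i-c,\chi_{ij})$.
2. Form $q_i=h_{2i-1}-h_{2i}$ and the comparisons $\operatorname{clip}\big(16Q(q_i/(2\gamma)-\vartheta c)\big)$.
3. Evaluate the circuit, carrying the $q_i$ forward.
4. Form (8) from the signals $\operatorname{gate}(q_i,\chi)$ for the selection bits, and $\frac12(\operatorname{clip}(2c)+\operatorname{clip}(2\chi))$ for the five value bits.
5. End with the two units $F+c$ and $-c/\alpha$, whose activations sum to $F$.

The matrices do not depend on which cells are occupied. At an admissible point, all preactivations have absolute value between $1/3$ and $\tilde O(1)$.

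For stability, perturb the units of any layer arbitrarily. From the next layer on, a saturated clip has derivative $\pm\dot c$, while $\dot c$ and the derivatives of carried signals are copied. All clips in stage 3 are saturated, so derivatives do not grow there. The other stages have $O(1)$ layers, each of norm $\tilde O(1)$.

If $\sigma$ is replaced by the identity, the units of each clip cancel in pairs. The same argument gives stability, and the output is $c-c/\alpha$. ∎

**Theorem 2.** *For every program, there is a schedule with the bounds of Theorem 1 after which:*

1. *$\bar z_1(x)=\mathbf 1+\tilde O(\nu)$ on all inputs;*
2. *up to $O(Q^{-7})$, $b_{\rm out}$ equals $-3$ for NGD and $y_0-3$ for SGD, where $y_0$ is the last label used;*
3. *at every admissible $h$, up to entrywise errors $O(Q^{-7})$,*

$$\Phi(h)=\mathrm{val},\qquad\nabla\Phi(h)=\frac{\mathrm{val}}k\mathbf 1+\sum_i\mathrm{sel}_i\,(\mathbf e_{2i-1}-\mathbf e_{2i}).$$

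*Proof.* Apply Theorem 1 to the target of Lemma 4. Item 3 follows from Lemma 2 and (8).

All neurons are now active. By the last claims of Lemmas 2 and 4, the gradient with respect to $\bar b_1$ is $k^{-1}(1-1/\alpha)\mathbf 1+\tilde O(\nu)$. The current values of $\bar b_1$ and $\bar W_1x$ are $\tilde O(\lambda)$, so one move gives item 1.

The point $\bar h_1(x)$ is then admissible with $\mathrm{val}=0$, so $f=b_{\rm out}+O(Q^{-7})$. In NGD, a clipped step brings $b_{\rm out}$ to $-3$. In SGD, $b_{\rm out}=\pm B(1+O(1/n))$ with known sign, and the step size $1\pm3/B$ brings it to $y_0-3$. ∎

From here on, only the first layer is trained. The registers are affine functions $p_i(x')=p_i(\bar z_1(x'))$ of the input, initially $\tilde O(\nu)$.

A *write* with parameters $(\eta',\eta'')$ uses the step sizes $\gamma\lambda^{-2L}\eta'$ for $W_1$ and $\gamma\lambda^{-2L}\eta''$ for $b_1$, where $d\eta'+\eta''\le Q$. By Theorem 2, an example $(x,y)$ with $\bar h_1(x)$ admissible changes $p_i(x')$ by

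$$(y-b_{\rm out}-\mathrm{val})\;\mathrm{sel}_i\;(\eta'\,x\cdot x'+\eta'')+O(Q^{-6}). \tag{9}$$

Here $\mathrm{val}$ and $\mathrm{sel}_i$ are evaluated at $x$. Each entry of $\bar z_1$ changes by $O(\gamma Q)$, so $\|\bar h_1-\mathbf 1\|_\infty\le\gamma Q^3$ persists for $Q$ writes.

## 7 Simulation of Learners

In this section, we give programs for the two training methods. Each has one *flag* register per write. The $t$-th write selects flag $t$, so the circuit can read the current time in constant depth. A register used as a bit is true if it exceeds $1/2$. A Boolean circuit of any depth can therefore be evaluated one gate per write, by selecting the register of that gate exactly when the gate is true.

**Definition 6.** A *Gram learner* consists of a Boolean circuit $\mathrm{Train}$ and a threshold circuit $\mathrm{Eval}$ of depth $D$. On a sample $S=((x_0,y_0),\dots,(x_m,y_m))$ and a test point $x$, it predicts

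$$\mathcal A(S,x)=y_0\cdot\mathrm{Eval}\Big(\mathrm{Train}\big((x_t\cdot x_{t'})_{t,t'\ge1},\,(y_0y_t)_{t\ge1}\big),\ (x_t\cdot x)_{t\ge1}\Big).$$

Integers are written in unary. If all labels in $S$ agree, it predicts $y_0$ instead. Its size is an upper bound on $d$, $m$ and the sizes of both circuits.

Since $D$ may be polynomial, this covers every polynomial-time rule based on inner products and relative labels. On i.i.d. data, the exception for equal labels adds at most $1/(m+2)$ to the expected error, by exchangeability.

**Theorem 3.** *There is a constant $C$ with the following property. Given a Gram learner of size $s\ge2$ and depth $D$, one can compute in time $s^C$ the shape of a Gaussian network with at most $D+C$ hidden layers, and an SGD schedule. The width and the number of steps are at most $s^C$, and the step sizes are at most $s^{C(D+1)}$. With probability at least $1-1/s$ over the initialization, for every stream and every $x$,*

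$$|f(x)-\mathcal A(S,x)|\le1/s,$$

*where $S$ consists of the examples at $m+1$ fixed consecutive positions.*

*Proof.* Take $Q=s^{O(1)}$. Typicality is invariant under negating $W_{L+1}$, and $\mathcal A$ changes sign with the labels. So we may assume that the first label is $+1$.

Apply Theorem 2 to the program below. Index the stream so that the last step of that schedule uses $(x_0,y_0)$. All writes have parameters $(1,10d)$, and $\mathrm{val}=0$ until the last flag is set. Each register is selected at most once. By (9), a register selected at time $t$ holds, up to error,

$$r_t\,(x_t\cdot x'+10d),\qquad r_t=3+y_t-y_0\in\{1,3,5\}.$$

This is an integer in one of the disjoint intervals $[9d,11d]$, $[27d,33d]$ and $[45d,55d]$. It determines both $r_t$ and $x_t\cdot x'$.

The thresholds are the half-integers in $[0,55d]$. The accumulated error is $O(Q^{-5})$. By induction, all inputs are admissible at all times, and the comparisons reveal the exact integers.

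At each time $t\le m+1$, the program copies the comparisons of flags $1,\dots,t-1$ into fresh bit registers. These bits record the Gram matrix of $x_1,\dots,x_m$ and the numbers $r_1,\dots,r_m$. The latter determine the products $y_0y_t$. They also determine $y_0$, unless all labels agree. The subsequent writes decode this information and evaluate $\mathrm{Train}$.

Once the last flag is set, the circuit reads the numbers $x_t\cdot x$ from the first $m$ flags in constant depth, and applies $\mathrm{Eval}$. It outputs $\mathrm{val}=3+\mathcal A(S,x)-y_0$, which is $3$ if all labels agree. The program has depth $D+O(1)$, and

$$f(x)=y_0-3+\mathrm{val}+O(Q^{-7})=\mathcal A(S,x)+O(Q^{-7}).\qquad∎$$

NGD sees no individual examples. In their place, we use its noise to supply random directions.

**Definition 7.** A *sketched learner* has parameters $N$ and $M$. A hidden matrix $A\in\mathbb R^{N\times d}$ has independent standard Gaussian entries. The *sketch* of $x$ consists of the comparisons of each $(Ax)_i$ with the numbers $(j+\frac12)/M$, for $|j|\le M^2$.

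The learner adaptively queries $\{0,1\}$-valued functions $\psi$ of the sketch. It receives $\mathbb E\psi$ and $\mathbb E\,y\psi$ up to its tolerance, and finally returns a $\pm1$-valued hypothesis. The queries and the hypothesis are evaluated by threshold circuits of depth $D$ from the sketch and from advice. Boolean circuits compute the advice from earlier answers. The size bounds $d$, $N$, $M$, the inverse tolerance and the total circuit size.

For binary labels, general statistical queries reduce to polynomially many queries of this form.

The *rounding oracle* locates $\mathbb E(y+3)\psi$ and $\mathbb E(y+2)\psi$ in grids whose spacing is one tenth of the tolerance. Each grid has a fresh random shift, uniform to $O(\log s)$ bits, where $s$ is the size. The oracle then solves for $\mathbb E\psi$ and $\mathbb E\,y\psi$. Its answers are within the tolerance.

**Theorem 4.** *Given a sketched learner of size $s\ge2$ and depth $D$, one can sample a network shape and an NGD schedule with the bounds of Theorem 3. The radii are at most $s^{C(D+1)}$, and $\tau\ge s^{-C}$. For every distribution $\mathcal D$, NGD can be coupled with a run of the learner against the rounding oracle so that, with probability at least $1-1/s$, the hypothesis $H$ satisfies*

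$$\Pr_{x\sim\mathcal D}\big[\,|f(x)-H(x)|>1/s\,\big]\le1/s.$$

*Proof.* Replace $s$ by a power of itself, so that it bounds the numbers of registers, thresholds and writes below, and the circuit size. Put $Q=s^{60}$ and apply Theorem 2 to the program described below.

A *shake* is a step on $W_1$ or $b_1$ that essentially adds only noise. The unclipped gradient is at most $n^{O(L)}$. Taking $R=n^{O(L)}$ sufficiently large, we can therefore choose the noise scale $\eta\tau R$ freely, with the gradient term smaller by a factor $n$.

*The program.* First shake $W_1$, so that register $i$ holds $s^{-10}A_i\cdot x$ up to $\tilde O(\nu)$, with independent standard Gaussian vectors $A_i$. The first $N$ registers are never selected. With the thresholds $s^{-10}(j+\frac12)/M$, they provide the sketch. In all other registers, this term is at most $s^{-8}$.

All writes have parameters $(0,1)$ and, in the rescaled coordinates, radius $20s$. Admissible examples are not clipped. A query $\psi$ takes two writes, with $\mathrm{val}=0$ and then $\mathrm{val}=1$. Each selects a fresh *answer* register exactly when $\psi=1$. By (9), their intended contents are $\mathbb E(y+3)\psi$ and $\mathbb E(y+2)\psi$. Their thresholds are the oracle's shifted grids on $[-1,5]$.

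Advice is computed one gate per write, with $\mathrm{val}=0$. The intended value of a selected flag or bit lies in $[1,4]$, and its only threshold is $1/2$. At the end, $\mathrm{val}=3+H$.

Before each write, and after the last one, we shake $b_1$ so that each register receives Gaussian noise of standard deviation $s^{-30}$.

*Three events.* Each of the following has probability $1-O(s^{-2})$.

- **(a)** After every shake of $b_1$, the inputs that put some register within $1/(2Q)$ of a threshold have mass at most $s^{-26}$. Given the past, a fixed input does so with probability $O(s\cdot s^{30}/Q)=O(s^{-29})$. Markov's inequality and a union bound give the claim.
- **(b)** The inputs for which some $(Ax)_i$ is within $s^{-13}$ of a sketch threshold have mass at most $s^{-10}$. The expected mass is $O(s^{-12})$.
- **(c)** In the learner's own run, zero and the intended content of each answer register are at distance at least $s^{-4}$ from that register's grid. The content depends only on $A$ and the earlier shifts, so it is independent of its own shift.

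*The simulation.* Assume all three events. We show by induction that the flags, bits and answer comparisons agree with the learner's run, on every input.

By (a) and clipping, inadmissible examples change a register by $O(s^{-25})$ per write. Together with the shakes of $b_1$, the remaining noise and the errors in (9), this gives a total drift of $O(s^{-24})$. The sketch registers thus determine $Ax$ up to $O(s^{-14})$. By (b), they give the correct sketch outside a set of mass $s^{-10}$.

An admissible example with an incorrect sketch affects only the selection of the current answer register. Hence every flag, bit and answer register is within $O(s^{-8})$ of its intended content. By (c), its comparisons are correct, which completes the induction.

At the end, every admissible input with a correct sketch satisfies $f=-3+\mathrm{val}+O(Q^{-7})=H+O(Q^{-7})$. ∎

## 8 Learning under the Uniform Distribution

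In this section, $x$ is uniform on the cube. The coordinate axes can then be recovered from the data, up to order and sign. The method is classical [7, 9].

**Lemma 5.** *Let $A\in\mathbb R^{N\times d}$ have $d$ singular values, all in $[1/\kappa,\kappa]$. There is an accuracy $\zeta=(\delta/\kappa N)^{O(1)}$ with the following property. From the second and fourth moments of $Ax$, given up to $\zeta$, one can compute a matrix $T$ with polynomially bounded integer entries in randomized polynomial time. With probability at least $1-\delta$, there is a signed permutation $\pi$ such that $\operatorname{sign}(Tz)=\pi x$ whenever $\|z-Ax\|_\infty\le\zeta$.*

*Proof.* The second moment is $\Sigma=AA^\top$. Taking the inverse on its top $d$ eigenvectors, $J=\Sigma^{-1/2}A$ is an isometry with known range projection $P=JJ^\top$. Draw a standard Gaussian $a\in\mathbb R^N$ and put $a'=J^\top a$. Then

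$$\mathbb E\big[(a\cdot Jx)^2(Jx)(Jx)^\top\big]=(a\cdot Pa)P+2(Pa)(Pa)^\top-2J\operatorname{diag}(a_i'^2)J^\top .$$

So we can estimate $J\operatorname{diag}(a_i'^2)J^\top$. With probability at least $1-\delta$, the vector $a$ has polynomial length and the numbers $0,a_1'^2,\dots,a_d'^2$ are separated by $(\delta/d)^{O(1)}$. By the Davis–Kahan theorem, the top $d$ eigenvectors give the columns of $J$, up to order and sign, to any required inverse polynomial accuracy. We obtain $T$ by scaling and rounding the resulting estimate of $\pi J^\top\Sigma^{-1/2}$. ∎

For a class $\mathcal F$ of Boolean functions, let $\mathcal F^{\rm sym}$ be its closure under signed permutations of the input. We say that SGD or NGD *learns* $\mathcal F$ if, for every $\delta$, a network shape and a schedule can be sampled in time $\operatorname{poly}(d/\delta)$ such that $\operatorname{sign}f$ has expected error at most $\delta$ on every function in $\mathcal F$. The network size, the number of steps and $1/\tau$ must also be polynomial.

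**Theorem 5.** *Under the uniform distribution:*

1. *if $\mathcal F^{\rm sym}$ is learnable from examples in polynomial time, then SGD learns $\mathcal F$;*
2. *if $\mathcal F^{\rm sym}$ is learnable from statistical queries in polynomial time, then NGD learns $\mathcal F$.*

*Conversely, if SGD or NGD learns $\mathcal F$, then $\mathcal F^{\rm sym}$ is learnable in the corresponding model with polynomially many arithmetic operations on real numbers.*

*Proof.* The random bits of all algorithms are drawn when the schedule is sampled.

For item 1, let $A$ have the rows $x_1,\dots,x_N$. For polynomial $N$, the eigenvalues of $A^\top A/N$ lie in $[1/2,2]$ with probability at least $1-\delta$. A Gram learner knows $Ax_t$ for all later examples, and $Ax$ for the test point. It estimates the moments on a second batch and applies Lemma 5. It then knows $\pi x_t$ on a third batch, and $\pi x$.

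The pairs $(\pi x_t,y_0y_t)$ in the third batch are independent uniform examples of a function in $\pm\mathcal F^{\rm sym}$. Run the given learner with both label signs, and choose between the results by validation. Theorem 3 simulates this Gram learner.

For item 2, take $N=d$. With probability at least $1-\delta$, the Gaussian matrix $A$ satisfies the hypothesis of Lemma 5 with $\kappa=\operatorname{poly}(d/\delta)$. For polynomial $M$, the sketch determines $Ax$ to any required inverse polynomial accuracy. Its moments are obtained by querying conjunctions of at most four sketch bits. Compose the queries and hypothesis of the given learner with the decoder of Lemma 5, and apply Theorem 4.

For the converses, equivariance shows that the same schedule learns every function in $\mathcal F^{\rm sym}$, as in [1]. SGD learns from examples, and NGD is an SQ algorithm. ∎

The decoder of Lemma 5 has constant depth when $T$ is supplied as advice. So does the parity of a set of coordinates supplied as advice. This gives the following consequences.

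**Corollary 1.** *Under the uniform distribution:*

1. *SGD learns the class of all parities, at constant depth and with polynomially bounded step sizes.*
2. *NGD learns the full parity, at constant depth and with polynomially bounded step sizes and radii.*
3. *If SGD does not learn some class of polynomial-size circuits, then $\mathsf P\ne\mathsf{NP}$.*

*Proof.* For item 1, use Gaussian elimination. For item 2, the closure of the full parity consists of that function and its negation, which one query distinguishes. For item 3, if $\mathsf P=\mathsf{NP}$ then a smallest consistent circuit can be found in polynomial time, and Occam's razor applies. ∎

*Remark.* Parities require exponentially many statistical queries at polynomial tolerance [11]. Hence SQ lower bounds do not extend to SGD on Gaussian fully connected networks under arbitrary schedules. The exponent in item 1 also does not depend on the degree $j$ of the parity. Thus the $d^{j-1}$ steps predicted by the leap conjecture [2] can be necessary, for large $j$, only under restrictions that exclude our setting.

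## 9 Conclusions

We showed that a schedule alone can turn a fully connected Gaussian network into a lift of any small network, and then into a simulator of a learning algorithm. When layer-wise schedules are unrestricted, learnability by SGD and NGD under the uniform distribution is determined by the symmetrized class, up to the model of arithmetic. A lower bound that goes beyond equivariance must therefore restrict the schedule, the depth, the initialization or the activation. It remains open whether one step size shared by all layers suffices, and whether the results hold for the plain ReLU, where an inactive neuron cannot be revived through its own bias.

## References

1. E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
2. E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
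3. E. Abbe, E. Cornacchia, J. Hązła, D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. ICLR, 2025.
4. E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
5. E. Abbe, C. Sandon. Polynomial-time universality and limitations of deep learning. Comm. Pure Appl. Math. 76(11), 2023.
6. D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
7. J.-F. Cardoso. Source separation using higher order moments. ICASSP, 1989.
8. A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
9. A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. FOCS, 1996.
10. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
11. M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM 45(6), 1998.
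12. A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
13. P. Prabhakar. Bisimulations for neural network reduction. arXiv:2110.03726, 2021.
14. I. Shoshani, O. Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817, 2025.
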